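# Undoing the Swap: A Sharp Threshold for Model Extraction in Collaborative Medical Prediction Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The medical prediction platform of Lin, Liu and Wang (2025) protects patients by rounding queries to a dyadic grid. It protects $m$ doctors by exchanging their answers in random pairs whose ranks differ by at most $p$. We ask whether a platform that queries the whole grid can undo these exchanges. For Nadaraya–Watson models with large local samples, we find an all-or-nothing threshold. Let $S$ be the spectral density of a doctor's normalized estimation error on the grid. If $\int\log(1+p^2/(m^2S))$ exceeds $\log p$ by a fixed factor, the platform recovers almost every answer exactly, together with its owner. If it falls short by a fixed factor, no attack recovers a positive fraction. The doctors' privacy therefore depends on the patients' tree depth, and a wider swap can be easier to undo. For the Gaussian kernel in one dimension, the window that withstands the finest grid is $p=m^{4/7}$. Shuffling blocks instead of pairs doubles the threshold without changing any prediction.

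## 1. Introduction

A collaborative medical prediction platform sends each query to several doctors and combines their answers. Lin, Liu and Wang (2025) equip such a platform with two privacy mechanisms. Tree-based quasi-microaggregation (TQMA) replaces the query by the midpoint of its dyadic cell of depth $k$. Bounded swapping and threshold decryption (BSTD) ranks the answers and exchanges them in random pairs, so that the platform sees a colleague's answer under each doctor's name. TQMA is meant to protect patients, and BSTD is meant to stop the platform from copying a doctor's model.

Their guarantee for doctors is a bound on distance-based record linkage (RL), which examines one query at a time. The bound does not involve $k$. A platform, however, can query every cell and compare the results. A doctor's model varies smoothly from cell to cell, whereas a wrong way of undoing the swaps tends to produce rough functions. This raises the following question.

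> For which tree depths and swapping windows can the platform undo BSTD?

We answer it sharply, in every dimension, for all three Nadaraya–Watson kernels in their paper and all windows of polynomial size.

### 1.1. Road-map and Our Approach

A pairwise swap with window $p$ spends about $\frac12\log p$ nats of randomness per answer and moves a typical answer by about $p/m$ standard deviations. At that resolution, smoothness gives the table of answers a redundancy of $\frac12\mathcal J$ nats per entry, where
$$
\mathcal J=\int\log\Big(1+\frac{p^2}{m^2S}\Big).\tag{1}
$$
Comparing key with redundancy, as Shannon (1949) did for ciphers, suggests the threshold $\mathcal J=\log p$.

This comparison alone does not exclude partial recovery on either side. For the attack, we count the smooth but wrong reconstructions according to the cycles of their error permutations. We then show that the same cycles determine how unlikely a wrong reconstruction is to be compatible with a *pairwise* swap. For the converse, we bound what each cell reveals to an attacker who already knows the true answers in all earlier cells.

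### 1.2. Related Work

Data swapping goes back to Dalenius and Reiss (1982). Rank-based and bounded versions were developed by Moore (1996) and Li and Sarkar (2011). Nin, Herranz and Torra (2008) attack rank swapping by intersecting the admissible rank windows of several attributes. Their intruder holds original records and links them to released ones. Our attacker holds no original value and must reconstruct the table, as in model extraction (Tramèr et al. 2016).

The closest theory concerns planted matching. Kunisky and Niles-Weed (2022) study the matching of a point cloud with a noisy copy, and Wee et al. (2026) prove an all-or-nothing transition in high dimension. Wang and Hu (2026) show that a fixed number of shuffled Gaussian views of $m$ objects can be matched when their shared information exceeds $\log m$, and not when it is smaller. They also treat some regimes with a growing number of views. Two steps of our proof have counterparts in their work: classifying a false tuple by which coordinates share a source, and deducing vanishing overlap from small divergence by a change of measure. We also use the high-moment counting method of Janson, Oleszkiewicz and Ruciński (2004).

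In these matching models the permutations are uniform and independent of the data. BSTD uses involutions constrained by the ranks of the data, in an unbounded number of strongly correlated views. Its threshold is different and, to our knowledge, no sharp reconstruction threshold for rank swapping was known.

### 1.3. Our Contributions

- *Methodology development:* We give an attack that undoes the swaps in neighboring cells jointly. It needs no training records and no knowledge of the regression function or the covariate distribution.
- *Theoretical novelty:* We prove that this attack reaches the information-theoretic threshold (Theorem 1). We compute the critical depth for each kernel and show that widening the window can lower it (Corollaries 1 and 2).
- *Management implication:* Doctors need an upper bound on the tree depth, which RL cannot supply. They also gain by replacing pairs with shuffled blocks of ranks (Theorem 2).

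### 1.4. Organization

Section 2 defines the observation model and the privacy measure. Section 3 describes the attack. Section 4 states the results, Section 5 evaluates them in one dimension, and Section 6 concludes. Algorithms and proofs are in the appendices.

## 2. Privacy Issues of the Swapped Platform

### 2.1. What the Platform Observes

Doctor $j\in[m]$ holds $n$ records $(x_{i,j},y_{i,j})$ and uses the estimator
$$
f_j(x)=\frac{\sum_{i}K((x-x_{i,j})/h)\,y_{i,j}}{\sum_iK((x-x_{i,j})/h)},\qquad 0/0:=0.
$$
TQMA, applied to every coordinate of $[0,1]^d$, restricts queries to the points
$$
x_t=2^{-k}(t+\tfrac12\mathbf 1),\qquad t\in G=\{0,\dots,2^k-1\}^d.
$$
The table $(f_j(x_t))_{t\in G}$ is thus all that the platform needs in order to replace doctor $j$.

In each cell $t$, a random permutation $\omega_t$ acts on the ranks of the $m$ answers. These permutations are independent of each other and of the data. Write $\pi_t$ for the induced permutation of doctors. Under the name $j$, the platform sees $f_{\pi_t(j)}(x_t)$. With equal sample sizes, the synthesis rule of Lin, Liu and Wang is symmetric, so no such permutation changes the prediction.

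We assume that a repeated query receives the stored response. Drawing a new swap each time could only help the attacker.

**Definition 1 (diffuse swap).** A random permutation $\omega$ of $[m]$ is *$p$-bounded* if always $|\omega(i)-i|\le p$ for all $i$. It is a *diffuse swap with window $p$* if, in addition, it is an involution and no outcome has probability greater than $p^{-m/2}m^{o(m)}$.

There are at most $2^mp^{m/2}$ such involutions, so a diffuse swap is about as random as its window allows. Algorithm 1 states the swapping step of BSTD, with bounds $p_{\rm lower}$ and $p_{\rm upper}=p$ and with ranks processed in order.

**Proposition 1.** *Let $p=m^{\alpha+o(1)}<m$ with $0<\alpha\le1$, and let $p_{\rm lower}=o(p)$. Then BSTD is a diffuse swap with window $p$. If $p_{\rm lower}\ge2$ and the answers are distinct, its RL is at most $p_{\rm lower}/m=o(1)$ at every depth.*

The last assertion is essentially the RL bound of Lin, Liu and Wang.

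### 2.2. Privacy Preservation against Joint Extraction Attacks

Put $N=nh^d$. The doctors' answers differ from each other by amounts of order $N^{-1/2}$, so we measure accuracy in this unit.

**Definition 2 (extraction rate).** An attack is a possibly randomized map from all displayed values to a table $\hat f$. Its extraction rate at tolerance $\tau\ge0$ is
$$
\mathrm{ER}_\tau(\hat f)=\frac1{m|G|}\sum_{j,t}\mathbb P\big(|\hat f_j(x_t)-f_j(x_t)|\le\tau N^{-1/2}\big).
$$

In particular, $\mathrm{ER}_0$ is the expected fraction of answers recovered exactly and assigned to the right doctor.

## 3. Smoothness-based Attack Framework

### 3.1. Problem Formulation: From Record Linkage to Linear Prediction

The two mechanisms enter through the relative cell width and the relative window,
$$
\delta=2^{-k}/h,\qquad \eta=p/m.
$$
Let $R=(K*K)/\|K\|_2^2$ and
$$
S(\theta)=\sum_{t\in\mathbb Z^d}R(\delta t)e^{-it\cdot\theta},\qquad\theta\in[-\pi,\pi]^d.
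$$
This is the spectral density of kernel-smoothed white noise sampled on the grid. Integrals in $\theta$ use normalized Lebesgue measure, so $\int S=1$. Define
$$
S_\tau=(S^{-1}+\tau^{-2})^{-1},\qquad \sigma^2=\exp\int\log S,\qquad\sigma_\tau^2=\exp\int\log S_\tau,\qquad \sigma_0=0.
$$
Here $\sigma$ is the classical error in predicting one cell from all earlier cells. The quantity $\sigma_\tau$ is the same error when the whole field has also been observed with noise of size $\tau$. By (1), $\mathcal J=2\log(\eta/\sigma_\eta)$, and hence
$$
\mathcal J=\log p\iff\sigma_\eta=\sqrt p/m,\qquad\qquad \mathcal J=2\log p\iff\sigma_\eta=1/m.
$$

### 3.2. Joint Unswapping

For finite $F\subset\mathbb Z^d$, let $T_F(g)=\big(\int e^{i(s-t)\cdot\theta}g\big)_{s,t\in F}$. Set
$$
\ell=\lceil\log^2m\rceil,\qquad q=\ell^d,\qquad L=q\log^2m.
$$
On a cube $Q\subset G$ of side $\ell$, we call a vector *smooth* if it belongs to the ellipsoid
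$$
\mathcal E=\{z\in\mathbb R^Q:z^\top T_Q(S)^{-1}z\le L^2\}.
$$
The attack searches for one bounded involution per cell that makes all $m$ reconstructed models smooth. It allows a shift and a rescaling in each cell, common to all doctors, which absorb the unknown regression function and covariate density. Algorithm 2 gives the details.

## 4. Theoretical Verifications

**Assumption 1.** All doctors use the same kernel: Gaussian $e^{-|u|^2}$, Laplace $e^{-|u|}$, or Epanechnikov $(1-|u|^2)_+$. The bandwidth is $h\asymp(mn)^{-1/(2r+d)}$.

**Assumption 2.** The records are i.i.d., with $y=f^\diamond(x)+\xi$ and independent $\xi\sim\mathcal N(0,1)$. The function $f^\diamond$ is Hölder of order $r\in(0,1]$. The covariate density $\rho$ is bounded, and is bounded away from zero on a neighborhood of $[0,1]^d$.

**Assumption 3.** We let $m\to\infty$ and $p=m^{\alpha+o(1)}<m$, with $0<\alpha\le1$. For an arbitrary fixed $A$, we have $1\le\delta^{-2}\le A\log m$ for the Gaussian kernel and $1\le\delta^{-1}\le m^A$ for the others. Finally, $n\ge m^{A'}$ for a sufficiently large constant $A'=A'(A,r,d)$.

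The bandwidth is the one produced by the logarithmic rule of Lin, Liu and Wang. The condition $\delta\le1$ keeps the squared rounding error within the minimax rate. For large $A$, the range of $\delta$ contains every threshold below.

**Theorem 1.** *Let Assumptions 1–3 hold, let the mechanism be a diffuse swap with window $p$, and fix $\epsilon>0$.*

*(i) If $\sigma_\eta\le m^{-\epsilon}\sqrt p/m$, then Algorithm 2 has $\mathrm{ER}_0\to1$.*

*(ii) If $\sigma_\eta\ge m^{\epsilon}\sqrt p/m$, then $\sup_{\hat f}\mathrm{ER}_\tau(\hat f)\to0$ whenever $\sigma_\tau\le m^{-\epsilon}\sigma_\eta$, and in particular for $\tau=0$. This holds even if the attacker knows $f^\diamond$, $\rho$ and all covariates.*

By Proposition 1, RL tends to zero on both sides of this transition. We next make the threshold explicit. Let $U$ be uniform on $[0,1]^d$, and let $\lambda_d(\alpha)$ be the unique solution $\lambda$ of
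$$
\mathbb E\big(\lambda|U|^2-2+2\alpha\big)_+=\alpha.\tag{2}
$$

**Corollary 1 (Gaussian kernel).** *In Theorem 1, suppose that $\pi^2/(2\delta^2\log m)\to\lambda$.*

*(i) If $\lambda>\lambda_d(\alpha)$, then Algorithm 2 has $\mathrm{ER}_0\to1$.*

*(ii) If $\lambda<\lambda_d(\alpha)$, then for every fixed $\gamma>0$, all attacks have $\mathrm{ER}_{\eta m^{-\gamma}}\to0$. Simply reading the displayed values has $\mathrm{ER}_{\eta m^{\gamma}}\to1$.*

*(iii) We have $2/d\le\lambda_d(\alpha)\le6/d$. The function $\lambda_d$ has a unique maximizer, and it lies in $(0,1)$. For $d=1$, the maximizer is $\alpha=4/7$ and the maximum is $24/7$.*

So the platform either recovers almost everything exactly or gains no power of $m$ over reading the swapped values. The critical depth is
$$
k^*=\log_2\frac1h+\frac12\log_2\frac{2\lambda_d(\alpha)\log m}{\pi^2}.
$$
It lies only $\frac12\log_2\log m+O(1)$ levels beyond the depth at which a cell is one bandwidth wide. The whole range of $\alpha$ moves it by less than one level.

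**Corollary 2 (Laplace and Epanechnikov kernels).** *Let $\nu=d+2$ for the Laplace kernel and $\nu=3$ for the Epanechnikov kernel. In Theorem 1, Algorithm 2 has $\mathrm{ER}_0\to1$ if $\delta^\nu\le m^{-\epsilon}p/m^2$. All attacks have $\mathrm{ER}_0\to0$ if $\delta^\nu\ge m^{\epsilon}p/m^2$.*

Here the critical depth is $\log_2(1/h)+\nu^{-1}\log_2(m^2/p)+o(\log m)$, which *decreases* as the window widens.

The reason is visible in (1). The derivative of $\mathcal J$ with respect to $\log p$ is $2\int\eta^2/(S+\eta^2)$. Once more than about half of the spectrum lies below $\eta^2$, widening the window adds redundancy faster than it adds randomness. A narrow window has its own cost, since its displayed values are already accurate to about $\eta$.

The factor of one half comes from pairing, which spends one random choice on two doctors. A *block shuffle* splits the ranks into consecutive blocks of sizes between $\lfloor p/2\rfloor$ and $p$, and permutes each block uniformly and independently.

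**Theorem 2.** *Let Assumptions 1–3 hold and fix $\epsilon>0$.*

*(i) For the block shuffle, the conclusion of Theorem 1(ii) holds as soon as $\sigma_\eta\ge m^{\epsilon}/m$.*

*(ii) If $\sigma_\eta\le m^{-\epsilon}\min\{1/m,\sigma\}$, an attacker who knows $f^\diamond$ and $\rho$ achieves $\mathrm{ER}_0\to1$ against every $p$-bounded mechanism, even one that depends on the data.*

*For the Gaussian kernel with $\alpha<1$, the hypothesis of (ii) can be replaced by $\sigma_\eta\le m^{-\epsilon}/m$. In that case the block shuffle has the best threshold among all $p$-bounded mechanisms.*

## 5. Numerical Illustration

For $d=1$, the solution of (2) has the parametrization
$$
\lambda=\frac6{2-3y^2+4y^3},\qquad\alpha=1-\frac{\lambda y^2}2,\qquad0\le y<1.
$$
The following values are exact evaluations of this formula. A larger value means that BSTD withstands a finer grid.

| Window exponent $\alpha$ | $0^+$ | $5/32$ | $7/25$ | $4/7$ | $9/10$ | $1$ |
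|---|---|---|---|---|---|---|
| $\lambda_1(\alpha)$ | $2$ | $3$ | $81/25$ | $24/7$ | $16/5$ | $3$ |

On a grid with $\lambda=3.3$, the windows $m^{0.28}$ and $m^{0.9}$ can both be undone almost completely. The intermediate window $m^{4/7}$ defeats every attempt at exact recovery.

## 6. Conclusions and Extensions

Whether BSTD can be undone is decided jointly by the kernel, the window and the TQMA depth. The swap cannot be undone when cells are about one bandwidth wide. Beyond an explicit depth it can be undone almost completely, although RL remains negligible.

The results are asymptotic and information-theoretic. Algorithm 2 uses exhaustive search, and we do not know whether a polynomial-time attack reaches the same threshold. We also leave open the behavior at the threshold itself, windows of constant size, small local samples and non-Gaussian noise.

## Appendix A: Algorithms

**Algorithm 1: The swapping step of BSTD**

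1. Take the smallest unpaired rank $i$.
2. Pair it with a uniformly chosen unpaired rank in $[i+p_{\rm lower},i+p]$.
3. Repeat until no choice is available. The remaining ranks stay fixed.

**Algorithm 2: Joint unswapping**

*Input:* The displayed values and $K,h,n,k,p$.

1. Tile $G$ by disjoint cubes $Q$ of side $\ell$, leaving out a boundary strip of width less than $\ell$.
2. In each cube, enumerate the families of involutions $(\hat\pi_t)_{t\in Q}$ that exchange only displayed values whose ranks differ by at most $p$. Let $\hat f_j(x_t)$ be the value displayed under the name $\hat\pi_t(j)$.
3. Accept the first family for which there are $u\in[1/L,L]^Q$ and $v\in\mathbb R^Q$ with
$$
\big(u_t\sqrt N\hat f_j(x_t)-v_t\big)_{t\in Q}\in\mathcal E\quad\text{for all }j.
$$

*Output:* The accepted values, and the displayed values in all remaining cells.

## Appendix B: Proofs of Theoretical Results

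The letters $c,C$ denote positive constants that depend only on fixed parameters. All $o(\cdot)$ terms are uniform over doctors, cells and cubes. We order $\mathbb Z^d$ lexicographically. The *pivots* of a covariance matrix are the Gaussian conditional variances of each coordinate given the earlier ones. Their product is the determinant, and they are monotone in the positive semidefinite order.

### B.1. Preliminaries

The first lemma is classical; see Helson and Lowdenslager (1958) for part (a).

**Lemma 1.** *(a) For positive continuous $g$, every pivot of $T_F(g)$ is at least $\exp\int\log g$.*

*(b) $(T_F(S)^{-1}+\tau^{-2}I)^{-1}\succeq T_F(S_\tau)$.*

**Proof.** A pivot equals $\int|P|^2g$ for a trigonometric polynomial $P$ whose lexicographically leading coefficient is one. Jensen's formula, applied one variable at a time, gives $\int\log|P|\ge0$. Jensen's inequality then gives (a).

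For (b), observe a Gaussian field with spectral density $S$ under independent $\mathcal N(0,\tau^2)$ errors. The left side is its conditional covariance on $F$ given the observations on $F$. The right side is that covariance given the observations on all of $\mathbb Z^d$. $\square$

**Lemma 2.** *(a) For the Gaussian kernel, $S(\theta)\asymp\delta^{-d}e^{-|\theta|^2/(2\delta^2)}$. For the other kernels, $\int|\log(S/\delta^\nu)|\le C$.*

*(b) $\min S\ge m^{-C}$.*

*(c) For a cube $Q$ of side $\ell$, $\det T_Q(S)\le\sigma^{2q}m^{o(q)}$.*

**Proof.** Poisson summation gives
$$
S(\theta)=c\,\delta^{-d}\sum_{l\in\mathbb Z^d}|\hat K((\theta+2\pi l)/\delta)|^2.
$$

*Gaussian kernel.* The sum is comparable to its $l=0$ term, which proves (a) and (b). With $z=e^{-\delta^2}$, we have $T_Q(S)=M^{\otimes d}$, where $M=(z^{(s-t)^2/2})_{0\le s,t<\ell}$. Vandermonde's formula gives $\det M=\prod_{1\le i<\ell}(1-z^i)^{\ell-i}$. By Szegő's limit theorem, $(\det M)^{1/\ell}$ tends as $\ell\to\infty$ to the geometric mean of the symbol of $M$. Hence $\sigma^{2/d}=\prod_{i\ge1}(1-z^i)$, and
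$$
\log\det T_Q(S)-q\log\sigma^2\le d\ell^{d-1}\sum_{i\ge1}i\,|\log(1-z^i)|\le Cq\delta^{-4}/\ell\le Cq.
$$

*Laplace kernel.* Here $S=c\delta^{d+2}\sum_l(\delta^2+|\theta+2\pi l|^2)^{-d-1}$. Thus $c\delta^\nu\le S\le C\delta^\nu|\theta|^{-\nu-d}$, which gives (a) and (b).

*Epanechnikov kernel.* With the bounded function $\psi(u)=uJ_{d/2+1}(u)^2$, where $J$ is the Bessel function,
$$
S=c\,\delta^3\sum_l|\theta+2\pi l|^{-d-3}\,\psi(|\theta+2\pi l|/\delta).
$$
Thus $c\delta^3\psi(|\theta|/\delta)\le S\le C\delta^3|\theta|^{-3-d}$. As $u\to\infty$, the function $\sqrt uJ_{d/2+1}(u)$ and its derivative approach a fixed sinusoid and its derivative. The integrals of $|\log\psi|$ over unit intervals are therefore uniformly bounded, and polar coordinates give (a).

For (b) when $d\ge2$, take $l=(\lceil w^2/\delta\rceil,i,0,\dots,0)$ for $0\le i\le2w$, where $w$ is a large fixed integer. The arguments of $\psi$ exceed $w^2$ and cross an interval of length $4\pi+O(1/w)$ in steps of size $O(1/w)$. One of them has $\psi\ge c$, so $S\ge c\delta^{d+6}$.

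When $d=1$, we have $\psi(u)=\frac2\pi(1+u^{-2})\cos^2(u+\arctan(1/u))$. The three phases for $l=1,2,3$ have second difference in $[c\delta,1]$. One of them is at distance at least $c\delta/4$ from the zeros of the cosine, so $S\ge c\delta^5$.

Finally, for both non-Gaussian kernels, the $\nu$th difference along the first axis has variance at most $\int|\theta|^{2\nu}S\le C\delta^\nu\le C\sigma^2$. All but $\nu q/\ell$ pivots of $T_Q(S)$ are therefore at most $C\sigma^2$. The others are at most $1\le m^C\sigma^2$. This proves (c). $\square$

Put $K_t(x)=K((x-x_t)/h)$ and define
$$
a_t=h^{-d}\mathbb EK_t\asymp1,\qquad b_t=\frac{\mathbb E[K_tf^\diamond]}{\mathbb EK_t},\qquad X_j(t)=\sqrt N\,a_t\,(f_j(x_t)-b_t).
$$
This normalization preserves ranks. The normalized displayed values are $Y_j(t)=X_{\pi_t(j)}(t)$.

**Lemma 3.** *With probability $1-o(1)$, the covariates have the following property. Conditionally on them, the $X_j$ are independent Gaussian vectors with $|\mathbb EX_j(t)|^2\le\min S$ and with covariances satisfying $cT_G(S)\preceq\Sigma_j\preceq CT_G(S)$.*

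**Proof.** With $\hat a_{j,t}=N^{-1}\sum_iK_t(x_{i,j})$,
$$
X_j(t)=\frac{a_t}{\hat a_{j,t}}N^{-1/2}\sum_iK_t(x_{i,j})\big(\xi_{i,j}+f^\diamond(x_{i,j})-b_t\big).
$$
Let $e_t(x)=e^{-|x-x_t|/(2h)}$. Since $K(u)\le Ce^{-|u|}$ and $|b_t-f^\diamond(x_t)|\le Ch^r$,
$$
K_t\le Ce_t,\qquad K_t|f^\diamond-b_t|\le Ch^re_t,\qquad K_sK_t\le Ce^{-\delta|s-t|/2}e_t.
$$
For large $A'$, we have $N\ge n^{r/(2r+d)}$. If $|g|\le e_t$, Bernstein's inequality gives
$$
\Big|N^{-1}\sum_i(g(x_{i,j})-\mathbb Eg)\Big|\le\zeta:=N^{-1/2}\log n
$$
except with probability $2e^{-c\log^2n}$. Apply this to the three families above for all doctors, which requires $O(m|G|^2)\le n^C$ events. The conditional means are then $O(h^r\log n)$, and
$$
\Sigma_j(s,t)=\bar\Sigma(s,t)+O(\zeta e^{-\delta|s-t|/2}),\qquad\bar\Sigma(s,t):=h^{-d}\mathbb E[K_sK_t].
$$
Summing along rows gives $\|\Sigma_j-\bar\Sigma\|\le C\zeta\delta^{-d}$.

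Now $v^\top\bar\Sigma v=h^{-d}\int(\sum_tv_tK_t)^2\rho\,dx$. Replacing $\rho$ by one gives $\|K\|_2^2\,v^\top T_G(S)v$. The complement of the neighborhood in Assumption 2 contributes at most $C|G|e^{-c/h}|v|^2$ to the latter integral. By Lemma 2(b), all these errors are negligible compared with $\min S$ when $A'$ is large. $\square$

From now on we condition on such covariates. We write $X(t)=(X_j(t))_{j\le m}$. If a permutation $\phi$ moves the ranks of $X(t)$ by at most $w$, each gap between consecutive order statistics is crossed at most $2w$ times. Hence
$$
\sum_j|X_{\phi(j)}(t)-X_j(t)|\le4w\max_j|X_j(t)|.\tag{3}
$$

### B.2. Counting Wrong Reconstructions

Fix a cube $Q$ and restrict all rows to it. Gaussian tail bounds show that the event
$$
\Omega=\{X_j\in\mathcal E\text{ and }\|X_j\|_\infty\le\log m\text{ for all }j\}
$$
has probability $1-o(1)$. On $\Omega$, the true swaps pass the test in Algorithm 2.

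An accepted family has error permutations $\phi_t=\pi_t\hat\pi_t$ and normalized rows $Z_j(t)=X_{\phi_t(j)}(t)$. These satisfy $uZ_j-v\in\mathcal E$ for some common $u\in[L^{-2},L^2]^Q$ and $v$, where products are coordinatewise. Points of $\mathcal E$ have coordinates at most $L$ in absolute value, so $\|v\|_\infty\le m$ on $\Omega$. Round $u$ and $v$ to a mesh $m^{-C}$. By Lemma 2(b), all the $Z_j$ then lie in one member of a deterministic family $\mathfrak E$ of at most $m^{Cq}$ ellipsoids of the form
$$
\mathcal E'=\{z:uz-v\in2\mathcal E\},\qquad u\in[L^{-2},L^2]^Q.
$$
We include $2\mathcal E$ itself in $\mathfrak E$.

Call row $j$ *far* if $\|Z_j-X_j\|_\infty>L\eta$. Each $\phi_t$ moves ranks by at most $2p$. For any family with this property, (3) shows that on $\Omega$,
$$
\#\{\text{far rows}\}\le\frac{8pq\log m}{L\eta}=\frac{8m}{\log m}.\tag{4}
$$

For $\chi:Q\to[m]$, put $X_\chi=(X_{\chi(t)}(t))_{t\in Q}$. Call $\chi$ *$(j,\mathcal E')$-plausible* if $X_\chi\in\mathcal E'$ and $\|X_\chi-X_j\|_\infty\le L\eta$.

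**Lemma 4.** *Let $j\in J\subset[m]$, $F=\{t:\chi(t)\notin J\}$ and $s=|\chi(F)|$. Then*
$$
\mathbb P\big(\chi\text{ is }(j,\mathcal E')\text{-plausible}\mid(X_i)_{i\in J}\big)\le m^{o(q)}\,\sigma_\eta^{s}\,(\sigma_\eta/\sigma)^{|F|-s}.
$$

**Proof.** The vector $X_\chi|_F$ consists of $s$ independent Gaussian blocks and is independent of the conditioning. By Lemmas 1 and 3, the first pivot of each block is at least $c$, and its other pivots are at least $c\sigma^2$. Its density is therefore at most $C^q\sigma^{-(|F|-s)}$.

The coordinates outside $F$ are fixed by the conditioning. Any two plausible values of $X_\chi$ differ by a vector $w$ supported on $F$, with $uw\in4\mathcal E$ and $\|uw\|_\infty\le2L^3\eta$. Put $\Gamma=(T_Q(S)^{-1}+\eta^{-2}I)^{-1}$. Then
$$
(uw)^\top\Gamma^{-1}(uw)\le16L^2+4qL^6=m^{o(1)}.
$$
The plausible values of $X_\chi|_F$ thus fill a volume of at most
$$
m^{o(q)}\det\big((\Gamma^{-1})_{F,F}\big)^{-1/2}=m^{o(q)}\Big(\frac{\det\Gamma}{\det\Gamma_{Q\setminus F,Q\setminus F}}\Big)^{1/2}.
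$$
Lemmas 1(a) and 2(c) give
$$
\det\Gamma=\frac{\eta^{2q}\det T_Q(S)}{\det T_Q(S+\eta^2)}\le\sigma_\eta^{2q}m^{o(q)}.
$$
Lemma 1 gives $\det\Gamma_{Q\setminus F,Q\setminus F}\ge\sigma_\eta^{2(q-|F|)}$. The volume is at most $m^{o(q)}\sigma_\eta^{|F|}$, and multiplying by the density bound proves the lemma. $\square$

**Lemma 5.** *Let $\kappa=\max\{1,m\sigma_\eta\}$. With probability $1-o(1)$, the following holds simultaneously for all $j$, $\mathcal E'\in\mathfrak E$, $F\subset Q$ and $\chi_0:Q\setminus F\to[m]$. The map $\chi_0$ has at most $m^{o(q)}\kappa^{|F|}$ extensions to $Q$ that are $(j,\mathcal E')$-plausible.*

**Proof.** Fix these data and let $M$ be the number of plausible extensions. Expand $\mathbb EM^{q^2}$ as a sum over sequences of extensions $\chi_1,\dots,\chi_{q^2}$.

Given $\chi_1,\dots,\chi_{i-1}$, let $J$ consist of $j$ and the ranges of $\chi_0,\dots,\chi_{i-1}$. Then $|J|\le q^3+1$, and the plausibility of the earlier maps is determined by the rows in $J$. An extension $\chi_i$ has $s\le|F|$ distinct values outside $J$. For given $s$, there are at most $(|J|+q)^qm^s=m^{o(q)}m^s$ such extensions. By Lemma 4 and $\sigma_\eta\le\sigma$, their conditional probabilities of being plausible sum to at most
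$$
m^{o(q)}\sum_{s\le|F|}(m\sigma_\eta)^s\le M_0:=m^{o(q)}\kappa^{|F|}.
$$
Iterating gives $\mathbb EM^{q^2}\le M_0^{q^2}$, so $\mathbb P(M>mM_0)\le m^{-q^2}$. There are only $m^{Cq}$ choices of the data, and $q\to\infty$. $\square$

Write $\operatorname{cyc}\phi$ for the number of cycles of $\phi$, including fixed points.

**Lemma 6.** *For a diffuse swap and every permutation $\phi$ of $[m]$,*
$$
\mathbb P(\pi_t\phi\text{ is an involution}\mid X)\le p^{-(m-\operatorname{cyc}\phi)/2}\,m^{o(m)}.
$$

**Proof.** The event says that $\pi_t\phi\pi_t=\phi^{-1}$, so $\pi_t(\phi^i(j))=\phi^{-i}(\pi_t(j))$ for all $i,j$. Thus $\pi_t$ permutes the cycles of $\phi$, and its value at one point determines it on that cycle and on the image cycle.

There are at most $2^m$ choices for the set of cycles mapped to themselves. The number of possible actions on these cycles is at most the product of their lengths, hence at most $2^m$. For the other cycles, repeatedly take the smallest unassigned point and choose its partner in at most $2p$ ways. Each choice settles two cycles. Given $X$, the event therefore contains at most $4^m(2p)^{\operatorname{cyc}\phi/2}$ outcomes. Definition 1 completes the proof. $\square$

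### B.3. Bounding the Leaked Information

Let $V$ and $W$ be copies of $X$ observed under independent white Gaussian noises with standard deviations $\eta$ and $\tau$, respectively. We use $H$ for entropy and $\mathsf h$ for differential entropy.

**Proposition 2.** *Put $\Delta_0=\sqrt p/m$ for a diffuse swap and $\Delta_0=1/m$ for a block shuffle. If $\tau\le\eta$ and $\sigma_\tau\ge\Delta_0$, then $I(W;Y\mid V)=o(m|G|\log m)$.*

**Proof.** Definition 1 and Stirling's formula show, respectively, that both mechanisms satisfy
$$
H(\omega_t)\ge m\log(\eta/\Delta_0)-o(m\log m).\tag{5}
$$
Fix $\beta\in(0,\alpha/2)$ and a cell $t$. Put $\Delta=m^{-\beta}\Delta_0$, and call $B_j=\lfloor X_j(t)/\Delta\rfloor$ the *bin* of doctor $j$.

*Step 1: the bins almost determine the permutation.* We claim that
$$
H(\pi_t\mid B,Y(t))=o(m\log m).\tag{6}
$$
The conditioning reveals the bins of $j$ and of $\pi_t(j)$ for every $j$. Each $X_j(t)$ has density at most $C$.

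For a block shuffle, a doctor shares a bin with probability at most $Cm\Delta=o(1)$. The value $\pi_t(j)$ is determined unless that doctor shares a bin, which proves (6).

For a diffuse swap, apply Chernoff's bound to the bins meeting $[-\log m,\log m]$. With probability $1-o(1)$, no bin has more than $w=Cm^{-\beta}\sqrt p$ members. Order the swapped pairs by their lower rank, and call a pair *repeated* if an earlier pair joins the same two bins.

Scan the ranks in order. Each rank not yet paired is fixed, opens a non-repeated pair, or opens a repeated pair. In the second case its partner has at most $p$ possibilities. In the third it has at most $w^2$: choose an earlier member of the same bin, and then a member of the bin of that member's partner. For fixed $\gamma>0$, the number of outcomes with at least $\gamma m$ repeated pairs is thus at most
$$
3^mp^{m/2}(w^2/p)^{\gamma m}.
$$
Given $X$, these outcomes have total probability at most $m^{-2\beta\gamma m+o(m)}$. The expected number of repeated pairs is therefore $o(m)$.

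Listing the fixed points and the repeated pairs costs $m\log3+o(m\log m)$ nats. Among the remaining pairs, no two join the same bins, so they are determined by $B$ and $Y(t)$. This proves (6).

*Step 2: one cell has nearly maximal entropy.* Let $\mathcal F_t$ be generated by $V$, $W$ and $(X(s),\omega_s)_{s<t}$. Given $\mathcal F_t$, the $X_j(t)$ are independent Gaussians. Their variances are pivots of
$$
\big(\Sigma_j^{-1}+(\eta^{-2}+\tau^{-2})I\big)^{-1}\succeq c\,T_G(S_\tau),
$$
and are therefore at least $c\sigma_\tau^2\ge c\Delta^2$ by Lemma 1.

If $Z$ is Gaussian with standard deviation $v$, then $H(\lfloor Z/\Delta\rfloor)\le\log(\sqrt{2\pi e}\,(v/\Delta+1))$. To see this, add an independent uniform variable on $[0,1]$ and use the Gaussian maximum entropy bound. Consequently,
$$
\mathsf h(X(t)\mid\mathcal F_t)-H(B\mid\mathcal F_t)\ge m\log\Delta-Cm.\tag{7}
$$
The bijection $(X(t),\pi_t)\mapsto(Y(t),\pi_t)$ preserves the product of Lebesgue and counting measure. Also, $H(\pi_t\mid X(t),\mathcal F_t)=H(\omega_t)$. Using (5)–(7), we obtain
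$$
\begin{aligned}
\mathsf h(Y(t)\mid\mathcal F_t)&=\mathsf h(X(t)\mid\mathcal F_t)+H(\omega_t)-H(\pi_t\mid Y(t),\mathcal F_t)\\
&\ge\mathsf h(X(t)\mid\mathcal F_t)-H(B\mid\mathcal F_t)+H(\omega_t)-H(\pi_t\mid B,Y(t))\\
&\ge m\log\eta-(\beta+o(1))\,m\log m.
\end{aligned}
$$

*Step 3: summing over cells.* By (3), $\mathbb E\|Y(t)-V(t)\|_1\le Cm\eta\log m$. The Laplace distribution maximizes entropy for a given first absolute moment, so $\mathsf h(Y(t)\mid V)\le m\log(C\eta\log m)$. The chain rule now gives
$$
I(W;Y\mid V)\le\sum_t\big[\mathsf h(Y(t)\mid V)-\mathsf h(Y(t)\mid\mathcal F_t)\big]\le(\beta+o(1))\,m|G|\log m.
$$
Since $\beta$ can be arbitrarily small, the proposition follows. $\square$

### B.4. Proofs of the Main Statements

**Proof of Proposition 1.** When rank $i$ is processed, rank $i+p$ is available if it exists, because no earlier rank could reach it. If the algorithm stops at $i$, then $i+p>m$ and all unpaired ranks lie in $[i,i+p_{\rm lower})$. It therefore makes at least $(m-p_{\rm lower})/2$ choices.

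Call a step *poor* if it has fewer than $w=p/\log m$ options. If the step at $i$ is poor, fewer than $p_{\rm lower}+w$ ranks in $[i,i+p]$ are unpaired, so fewer than that many steps start in this interval. Hence there are at most $(p_{\rm lower}+w)(m/p+1)=o(m)$ poor steps. An outcome determines the run, so its probability is at most $w^{-m/2+o(m)}=p^{-m/2}m^{o(m)}$.

RL counts a doctor only if the true answer is one of the two answers nearest to the displayed value, with ties included. If $p_{\rm lower}\ge2$, a third answer lies strictly between any two exchanged answers. Only unswapped doctors are therefore counted. $\square$

**Proof of Theorem 1(i).** Fix a cube $Q$, and fix $X$ in $\Omega$ satisfying Lemma 5. Let $\mathcal R$ be the set of families $\phi=(\phi_t)_{t\in Q}$ that move ranks by at most $2p$ and whose rows $(X_{\phi_t(j)}(t))_t$ all lie in one member of $\mathfrak E$. This set depends only on $X$, and it contains the error family of the attack. Put
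$$
\Lambda(\phi)=\sum_{t\in Q}(m-\operatorname{cyc}\phi_t).
$$
We claim that, uniformly in $D$,
$$
\#\{\phi\in\mathcal R:\Lambda(\phi)=D\}\le m^{o(mq)}\kappa^D.\tag{8}
$$

First specify the ellipsoid, the set of far rows, and the pairs $(j,t)$ for which $j$ is the largest element of its cycle in $\phi_t$. There are at most $m^{Cq}2^m2^{mq}=m^{o(mq)}$ choices.

Then reveal the maps $t\mapsto\phi_t(j)$ for $j=1,\dots,m$ in order. If $j$ is largest in its cycle, $\phi_t(j)$ is forced: it is the starting point of the maximal revealed path ending at $j$. Let $F_j$ be the set of the other cells, so that $\sum_j|F_j|=D$. A row that is not far is a plausible extension of its forced values, so it has at most $m^{o(q)}\kappa^{|F_j|}$ possibilities by Lemma 5. By (4), the far rows together have at most $m^{8mq/\log m}$ possibilities. This proves (8).

A family $\phi$ can be the error family only if every $\hat\pi_t=\pi_t\phi_t$ is an involution. The $\pi_t$ are independent given $X$. For fixed $\gamma>0$, Lemma 6 and (8) bound the probability that the error family has $\Lambda\ge\gamma mq$ by
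$$
\sum_{\gamma mq\le D\le mq}m^{o(mq)}(\kappa/\sqrt p)^D.
$$
This tends to zero because $\kappa/\sqrt p\le\max\{p^{-1/2},m^{-\epsilon}\}\le m^{-c}$.

The number of wrong entries in $Q$ is at most $2\Lambda(\phi)$, so their expected fraction tends to zero, uniformly in $Q$. Since $2^k\ge1/h\gg\ell$, the cubes cover all but $o(|G|)$ cells. $\square$

**Proof of Theorems 1(ii) and 2(i).** The function $\sigma_\tau$ is continuous and increasing, and $\mathrm{ER}_\tau$ is nondecreasing. We may therefore enlarge $\tau$ until $\sigma_\tau=m^{-\epsilon}\sigma_\eta$. Then $\tau<\eta$ and $\sigma_\tau\ge\Delta_0$, so Proposition 2 applies.

Condition on the attacker's private randomness, and let $\hat X=\hat X(Y)$ be the normalized estimate. Success at tolerance $\tau$ implies $|\hat X_j(t)-X_j(t)|\le C_0\tau$ for a constant $C_0$. Let $M$ count the entries with $|\hat X_j(t)-W_j(t)|\le(C_0+1)\tau$. The noise $W-X$ is independent of $(X,Y)$, so $\mathbb EM$ is at least half the expected number of successes.

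Let $\mathbb Q$ retain the laws of $(V,W)$ and $(V,Y)$ but make $W$ and $Y$ independent given $V$. Under $\mathbb Q$, conditionally on $(V,Y)$, the rows $W_j$ are independent Gaussians with covariances
$$
(\Sigma_j^{-1}+\eta^{-2}I)^{-1}+\tau^2I\succeq c\,T_G(S_\eta+\tau^2).
$$
Since $S_\eta/S_\tau\le1+S_\eta/\tau^2$, Lemma 1 shows that their pivots are at least $c\tau^2\sigma_\eta^2/\sigma_\tau^2=c\tau^2m^{2\epsilon}$. Given the earlier entries, each entry is counted by $M$ with probability at most $Cm^{-\epsilon}$. Hence $\mathbb E_{\mathbb Q}m^{\epsilon M}\le(1+C)^{m|G|}$. The Donsker–Varadhan inequality gives
$$
\epsilon\log m\cdot\mathbb EM\le I(W;Y\mid V)+\log\mathbb E_{\mathbb Q}m^{\epsilon M}=o(m|G|\log m),
$$
uniformly over attacks. $\square$

**Proof of the remainder of Theorem 2.** The attacker can compute $a_t$, $b_t$ and hence $Y$. In each cube, choose permutations of the displayed values that move ranks by at most $p$ and put every normalized row in $\mathcal E$. Such a choice exists on $\Omega$, and (4) applies to it.

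Use Lemma 4 with $J=\{j\}$. The expected number of $(j,2\mathcal E)$-plausible maps that differ from $j$ in at least $\gamma q$ cells is at most
$$
m^{o(q)}\max_{w\ge\gamma q,\ 0\le s\le w}(m\sigma_\eta)^s(\sigma_\eta/\sigma)^{w-s}\le m^{o(q)-\epsilon\gamma q}=o(1/m).
$$
With probability $1-o(1)$, every row that is not far is thus correct in at least $(1-\gamma)q$ cells. This event depends only on $X$, so the argument covers every $p$-bounded mechanism and proves (ii).

For the Gaussian kernel, Lemma 2(a) and Assumption 3 give
$$
\int\mathbf 1\{S\ge m^{-\gamma}\}\ge c_\gamma>0\qquad\text{for every fixed }\gamma>0.\tag{9}
$$
If $\alpha<1$, taking $\gamma=1-\alpha$ gives $\sigma^2/\sigma_\eta^2=\exp\int\log(1+S/\eta^2)\ge m^c$. After decreasing $\epsilon$, this proves the final assertion. $\square$

**Proof of Corollary 1.** Lemma 2(a) gives $S(\pi u)=m^{-\lambda|u|^2+o(1)}$ uniformly on $[-1,1]^d$. Hence
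$$
\mathcal J/\log m\to\mathbb E(\lambda|U|^2-2+2\alpha)_+.
$$
The limit is continuous and unbounded in $\lambda$, vanishes at zero, and is strictly increasing where positive. So (2) has a unique solution, and Theorem 1(i) gives (i).

For (ii), put $\tau=\eta m^{-\gamma}$. Then $S_\eta/S_\tau\ge1$ everywhere, and $S_\eta/S_\tau\ge m^\gamma/2$ where $S\ge m^{-\gamma}$. By (9), $\sigma_\tau\le m^{-c}\sigma_\eta$, so Theorem 1(ii) applies. The claim about displayed values follows from (3) and Markov's inequality.

For (iii), put $z=2(1-\alpha)/\lambda_d(\alpha)$. Equation (2) forces $z\in[0,d)$. Using $x_+=(x+|x|)/2$, it becomes
$$
\lambda_d(\alpha)=\frac{2}{d/3+\mathbb E\big||U|^2-z\big|}.\tag{10}
$$
The expectation is convex in $z$, with endpoint values $d/3$ and $2d/3$, which gives the stated bounds. It is uniquely minimized at the median $z^*$ of $|U|^2$. Let $\lambda^*$ be the corresponding value of (10). Since $0<z^*<d/3+\mathbb E||U|^2-z^*|$, the exponent $\alpha^*=1-\lambda^*z^*/2$ lies in $(0,1)$. The pair $(\alpha^*,\lambda^*)$ solves (2), so $\alpha^*$ is the unique maximizer.

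For $d=1$ and $z=y^2$, the expectation equals $\frac13-y^2+\frac43y^3$, which gives the parametrization in Section 5. The median corresponds to $y=1/2$, so $\lambda^*=24/7$ and $\alpha^*=4/7$. $\square$

**Proof of Corollary 2.** We have $S_\eta\asymp\min\{S,\eta^2\}$ and
$$
\big|\log\min\{S,\eta^2\}-\log\min\{\delta^\nu,\eta^2\}\big|\le|\log(S/\delta^\nu)|.
$$
Lemma 2(a) therefore gives $\sigma_\eta^2\asymp\min\{\delta^\nu,\eta^2\}$. Since $\eta^2=m^{\alpha+o(1)}p/m^2$, the two hypotheses imply those of Theorem 1(i) and (ii), respectively, with a smaller $\epsilon$. $\square$
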